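# The Gain from Opportunistic Data with Unknown Detectabilities and Finite Effort

Claude

*Autonomous unpublished manuscript*

## Abstract

Opportunistic records can sharpen the abundance estimates given by a standardized survey. Giraud, Calenge, Coron and Julliard computed this gain in a Poisson model, assuming that the ratios of detection probabilities between the two schemes are known and that the opportunistic effort tends to infinity. We remove both assumptions. We obtain the finite-sample formula $(1+1/\nu)(1+\rho)-1$ for the relative variance, where $\nu$ is the expected number of records of the species in the site and $\rho$ is given by effective resistances in a species–site network. The formula holds up to a factor $1+O(\varepsilon)$ and a remainder exponentially small in $1/\varepsilon$, for an explicit parameter $\varepsilon$. The constants do not depend on the numbers of species and sites, and we prove matching lower bounds. The result covers surveys in which every site, and every species but one, has a bounded expected number of standardized records. No unknown detection ratio can then be estimated consistently, and the Cramér–Rao bound is in general too optimistic.

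## 1 Introduction

Monitoring programs describe how species abundances change between places and years. Surveys with a fixed protocol give counts that are easy to interpret, but they are costly, and a site may yield only a handful of records. Citizen science databases hold far more records, gathered with an effort that nobody has measured. Giraud et al. (2014) showed that the two sources can be analysed jointly when the observational bias splits into a species factor and a site factor. Fithian et al. (2015) independently developed a related approach based on point processes, and Coron et al. (2017) added habitat preferences.

The theoretical result of Giraud et al. (2014) concerns the maximum likelihood estimator of the abundance $N_{ij}$ of species $i$ at site $j$. Adding the opportunistic data multiplies its variance by

$$\frac{P_iN_{ij}}{\sum_l P_lN_{lj}},\tag{1}$$

where $P_l$ is the ratio of the detection probabilities of species $l$ in the two schemes. This is proved when all the $P_l$ are known and the opportunistic effort tends to infinity. In practice the effort is finite, and the $P_l$ must be learned from a survey in which most species are seldom seen. We know of no version of (1) for this situation.

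General theory does not supply one. Minimum variance unbiased estimators are efficient when the dimension is fixed and the counts grow (Portnoy, 1977). In higher dimension the model is related to the Bradley–Terry model (Appendix A), whose errors are governed by effective resistances (Hendrickx et al., 2019; Chen, 2023). Recent guarantees for general graphs (Han et al., 2026; Yang and Ma, 2026) require a spectral gap at least logarithmic in the number of vertices. Here this would demand many standardized records at every site and for every species, whereas (1) holds at any standardized effort.

The purpose of this paper is to determine the gain at finite effort and with unknown ratios, without assuming that individual sites or species are well sampled. We use the ratio of partition functions that gives minimum variance unbiased estimators in log-linear models (Haberman, 1974; Mano, 2025). That construction is classical. Our contribution is the variance formula, its error bounds and its optimality. Formula (1) is recovered as a limiting case.

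## 2 Statistical modeling

### 2.1 Count modeling

There are $I$ species and $J$ sites. We use the normalized model of Giraud et al. (2014) and drop their tildes. The standardized counts $X_{lt0}$ and the opportunistic counts $X_{lt1}$ of species $l$ at site $t$ are independent Poisson variables with respective means

$$a_{lt}=N_{lt}P_lE_{t0},\qquad b_{lt}=N_{lt}E_{t1}.$$

The efforts $E_{t0}>0$ are known. The efforts $E_{t1}>0$ and the normalized abundances $N_{lt}\ge0$ are unknown. The species fall into three groups:

- a set $\mathcal K$ of species with known $P_l>0$, which contains the reference species, with $P_1=1$;
- a set $\mathcal U$ of species with unknown $P_l>0$;
- the species outside the standardized protocol, with $P_l=0$.

Formula (1) concerns $\mathcal U=\emptyset$, and the usual situation is $\mathcal K=\{1\}$. A subscript $+$ denotes summation. We put $n_{lt}=X_{lt0}+X_{lt1}$ and, when $N_{lt}>0$,

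$$\nu_{lt}=a_{lt}+b_{lt},\qquad p_{lt}=\frac{a_{lt}}{\nu_{lt}},\qquad q_{lt}=1-p_{lt},\qquad w_{lt}=\frac{a_{lt}b_{lt}}{\nu_{lt}}.$$

Thus $w_{lt}=a_{lt}q_{lt}=b_{lt}p_{lt}$. We set $w_{lt}=0$ when $N_{lt}=0$. Throughout, the target is a cell $(i,j)$ with $N_{ij}>0$, and the letters $a,b,n,\nu,p,q,w$ without indices refer to this cell.

### 2.2 The species–site network

Each cell with $a_{lt}>0$ is an edge of conductance $w_{lt}$ between species $l$ and site $t$. All species of $\mathcal K$ are merged into a single vertex $0$, the ground. Vertices without edges are discarded. We assume that the resulting network is connected and contains $0$ and $j$.

A potential is a function $g$ on the vertices with $g_0=0$. Its energy is $\mathcal E(g)=\sum w_{lt}(g_t-g_l)^2$. Let $G$ be the inverse of the matrix of this quadratic form, extended by $G(0,\cdot)=G(\cdot,0)=0$. Then $R_u=G(u,u)$ is the effective resistance between $u$ and the ground. We define

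$$\rho=q^2R_j+2pq\,G(i,j)+p^2R_i,\qquad V=\Big(1+\frac1\nu\Big)(1+\rho)-1.\tag{2}$$

When $p=0$, terms carrying a factor $p$ are omitted, here and below.

### 2.3 Main assumption

For $l\in\mathcal U$, let $s_l=1/w_{l+}$ and $\omega_{lt}=s_lw_{lt}$. The probability vector $\omega_{l\cdot}$ describes the range of species $l$. For $l\in\mathcal K$, let $s_l=0$. Set

$$\gamma=\max_{l\in\mathcal U}\gamma_l,\qquad \gamma_l=\sup_{g\neq0}\frac{\sum_t\omega_{lt}g_t^2}{\mathcal E(g)},$$

with $\gamma=0$ if $\mathcal U=\emptyset$. Our assumption is that

$$\varepsilon=\max\Big\{\gamma,\ \max_{\text{edges}}p_{lt}(R_t+s_l),\ \max_{\text{edges}}\sqrt{p_{lt}R_ts_l}\Big\}\tag{3}$$

is small. The last two terms tend to zero as the opportunistic efforts grow. The first is small when the range of each species, taken as a whole, is well covered by the survey. Appendix B.1 shows that

$$\gamma_l\le\min\Big\{\max_t\frac{\omega_{lt}}{w_{1t}},\ \sum_t\omega_{lt}R_t,\ 4R_l\Big\}.\tag{4}$$

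For instance, if each species has a spatial profile at most $\kappa$ times that of the reference species, then $\gamma\le\kappa/w_{1+}$. Only the total count of the reference species has to be large.

### 2.4 Estimation

Put $\beta_t=E_{t0}/E_{t1}$, so that $a_{lt}=b_{lt}P_l\beta_t$. A sufficient statistic is

$$S=\big((n_{lt})_{l,t},\ (X_{+t0})_t,\ (X_{l+0})_{l\in\mathcal U}\big).$$

Let $H(S)$ be the coefficient of $\prod_tv_t^{X_{+t0}}\prod_{l\in\mathcal U}u_l^{X_{l+0}}$ in

$$\prod_{l,t}\frac{(1+u_lv_t)^{n_{lt}}}{n_{lt}!},\qquad\text{where } u_l=P_l\text{ for }l\notin\mathcal U.$$

We set $H=0$ if a coordinate is negative. The probability of a value of $S$ is

$$e^{-a_{++}-b_{++}}\,H(S)\prod_{l,t}b_{lt}^{n_{lt}}\prod_t\beta_t^{X_{+t0}}\prod_{l\in\mathcal U}P_l^{X_{l+0}}.\tag{5}$$

Let $m$ be the vector with a one in the coordinates $n_{ij}$ and $X_{+j0}$, and zeros elsewhere. Since $N_{ij}=b_{ij}\beta_j/E_{j0}$, we estimate it by

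$$\widehat N_{ij}=\frac{H(S-m)}{E_{j0}\,H(S)}.$$

This estimator has no tuning parameter. For $i\in\mathcal K$ we compare it with $\widehat N^0_{ij}=X_{ij0}/(P_iE_{j0})$, which uses the standardized data alone.

## 3 Theoretical gain of combining two datasets

### 3.1 Variance reduction

**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds for all $I$, $J$ and all parameter values with $\varepsilon\le c$. Let $\eta=\sqrt{w_{++}}\,e^{-c/\varepsilon}$.*

*(a) For any species $i$, we have $\widehat N_{ij}/N_{ij}=\overline W+W'$, where $\mathbb E\overline W=1$ and*

$$(1-4\varepsilon)V\le\operatorname{var}(\overline W)\le(1+C\varepsilon)V,\qquad \mathbb E|W'|\le C\eta\sqrt V.$$

*(b) If $i\in\mathcal K$, then $\widehat N_{ij}$ is the uniformly minimum variance unbiased estimator of $N_{ij}$, and*

$$(1-4\varepsilon)\,a_{ij}V\le\frac{\operatorname{var}(\widehat N_{ij})}{\operatorname{var}(\widehat N^0_{ij})}\le(1+C\varepsilon)\,a_{ij}V+C\sqrt\eta\,\Big(1+\frac1{a_{ij}}\Big)^{1/4}.$$

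*(c) For any species $i$ and any number $\bar N\ge N_{ij}$,*

$$\mathbb E\Big(\frac{\min(\widehat N_{ij},\bar N)}{N_{ij}}-1\Big)^2\le(1+C\varepsilon)V+C\eta\sqrt V\,\frac{\bar N}{N_{ij}}.$$

*All the upper bounds remain valid if $V$, $\varepsilon$ and $\eta$ are computed after setting $a_{lt}=0$ on any set of cells, provided that the assumptions hold for the reduced network.*

The last sentence shows that the estimator automatically satisfies the bound of the best subnetwork. Poorly observed cells need not be identified or removed. Since $w_{++}\le a_{++}$, the remainder $\eta$ is negligible once $1/\varepsilon$ is large compared with the logarithm of the size of the survey.

Let us interpret the two factors in (2). Define the potential $h=qG(\cdot,j)+pG(\cdot,i)$, and put

$$L=\sum_{\text{edges}}(h_t-h_l)(X_{lt0}-p_{lt}n_{lt}),\qquad W^*=\frac n\nu\,(1+L).\tag{6}$$

The proof gives $\mathbb E(\overline W-W^*)^2\le C\varepsilon V$. The factor $n/\nu$ carries the sampling noise of the target cell. The factor $1+L$, of variance $\rho$, carries the error made in calibrating the opportunistic effort. The Cramér–Rao bound is $1/\nu+\rho$, so it misses the product term $\rho/\nu$.

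The price of not knowing the ratios has a simple bound.

**Proposition 2.** *We have $0\le R_j-1/w_{+j}\le2\gamma$ and $|\rho-1/w_{+j}|\le4\varepsilon$.*

When $\varepsilon w_{+j}$ is small, we may therefore replace $\rho$ by $1/w_{+j}$, as if all the ratios were known. At intensively sampled sites, (2) gives the correction.

If the opportunistic efforts tend to infinity, then $w_{lt}\to a_{lt}$, $1/\nu\to0$ and $\varepsilon-\gamma\to0$. If moreover $\mathcal U=\emptyset$, then $\varepsilon$ and $\eta$ tend to zero. The variance ratio in (b) then converges to $a_{ij}/a_{+j}$, which is (1).

### 3.2 Rare species and species outside the standardized scheme

Parts (a) and (c) put no lower bound on the standardized counts of the target species. If it is not monitored, then

$$V=\Big(1+\frac1{b_{ij}}\Big)(1+R_j)-1.$$

This extends the limit $1/a_{+j}$ found by Giraud et al. (2014) for such species. The prior bound $\bar N$ in (c) can be very loose, since it is multiplied by $\eta$. Part (b) applies to any well recorded species, because we are free to choose it as the reference.

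### 3.3 Optimality

**Theorem 3.** *There is a universal constant $C$ such that the following holds. Fix a parameter value, with its associated $V$ and $\varepsilon$, and let $\check N$ be any estimator of $N_{ij}$.*

*(a) Suppose that $|\mathbb E\check N/N_{ij}-1|\le\delta\sqrt V$ at every parameter value whose expected counts are within a factor $2$ of the fixed ones. Then, at the fixed value,*

$$\mathbb E(\check N/N_{ij}-1)^2\ge\big(1-4\varepsilon-C\delta^{1/3}(1+V)^{3/2}\big)V.$$

*(b) With no condition on the bias, $\mathbb E(\check N/N_{ij}-1)^2\ge(1-CV^{1/3})V$ at some parameter value whose expected counts are within a factor $\exp(2V^{1/3})$ of the fixed ones.*

Part (a) is a second-order bound in the manner of Bhattacharyya (1946). Its bias condition is mild, since the relative bias of $\widehat N_{ij}$ is at most $C\eta\sqrt V$. Part (b) shows that accepting a bias brings no first-order improvement when $V$ is small.

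## 4 Illustration

**Example 1 (a sparse survey).** Take $I=J+1$ and $\mathcal K=\{1\}$. Let $a_{1t}=1$, $a_{lt}=1/J$ for $l\ge2$, and $b_{lt}=Ja_{lt}$. Each site has two standardized records on average. Each species $l\ge2$ has one in the entire survey, so $P_l$ cannot be estimated consistently.

Here $p_{lt}=1/(J+1)$. The quantities $s_l$, $R_t$ and, by (4), $J\gamma$ are all at most $1+1/J$. Hence $\varepsilon\le2/\sqrt J$ and $\eta\to0$ as $J\to\infty$. Proposition 2 gives $\rho\to1/2$.

For the reference species, the variance ratio tends to $1/2$, the value in (1). For the other species, $V\to2$, whereas the Cramér–Rao bound tends to $3/2$. The standardized estimator has relative variance $J$ for these species, even if it is given the true $P_l$.

**Example 2 (the error $O(\varepsilon)$ is sharp).** Let $J=1$, and let all $P_l$ be known and equal to one. Then $\widehat N_{ij}=n_{ij}X_{+j0}/(n_{+j}E_{j0})$, with $0/0=0$. This is the closed form of Giraud et al. (2014). Given $n_{+j}$, the variables $n_{ij}$ and $X_{+j0}$ are independent binomials. With $\Lambda=\nu_{+j}$, their second moments give

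$$\frac{\operatorname{var}(\widehat N_{ij})}{N_{ij}^2}=\frac1\nu+\rho+\frac\rho\nu\Big(1-\frac\nu\Lambda\Big)(1-e^{-\Lambda}).$$

For $p=1/2$ and $\nu=\Lambda/2$, we have $\varepsilon=2/\Lambda$. The difference from $V$ is equivalent to $\varepsilon V/6$ as $\Lambda\to\infty$.

**Example 3 (an exponential remainder is necessary).** Take $I=J=2$, $\mathcal K=\{1\}$ and $\mathcal U=\{2\}$, with target cell $(1,2)$. Let $a_{11}=a_{21}=a_{22}=\Lambda$ and $a_{12}=e^{-3\Lambda}/4$. In the limit of large opportunistic efforts, $\varepsilon$ and $V$ are at most $3/\Lambda$.

With probability $a_{12}e^{-a_{++}}$, the survey contains a single record and it lies in the target cell. On this event $S$ determines $X_{120}$. By (11) below, the variance ratio is therefore at least

$$e^{-a_{++}}-a_{12}\ge e^{-3\Lambda}/2\ge e^{-9/\varepsilon}/2.$$

This is much larger than $a_{12}V$ when $\Lambda$ is large. An additive term of size at least $e^{-C/\varepsilon}$ is thus unavoidable in Theorem 1(b).

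## 5 Discussion

### 5.1 Overview

The gain described by (1) does not rest on knowing the detection ratios, nor on estimating each of them well. When $\gamma$ is small, their errors average out in the calibration of a site. Formula (2) gives the best precision available at finite effort. It covers the limit of Giraud et al. (2014), the classical regime of large counts, and sparse surveys with many species and sites.

### 5.2 Limitations and extensions

Our results concern $\widehat N_{ij}$, and we make no general claim about the maximum likelihood estimator. For species outside $\mathcal K$, the mean squared error is bounded only after capping. The constants have not been optimized, and we do not know whether the factor $\sqrt{w_{++}}$ in $\eta$ can be removed. Finally, the model is assumed to be correct, so overdispersion and habitat effects would require further work.

## Appendix A. Link with paired comparisons and permanents

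Given the totals $n_{lt}$, the count $X_{lt0}$ is binomial with odds $P_l\beta_t$. This is a Bradley–Terry model on a bipartite graph.

To compute $H$, replace each factor $1+u_lv_t$ by the linear form $v_t'+u_l$ if $l\in\mathcal U$, and by $v_t'+P_lu_0$ otherwise. Up to factorials, $H$ is then a coefficient in a product of linear forms with nonnegative entries. Such a coefficient is a multiple of the permanent of a nonnegative matrix of order $n_{++}$. It can therefore be approximated to any relative precision in randomized polynomial time (Jerrum et al., 2004).

## Appendix B. Mathematical proofs

The proof expands $\widehat N_{ij}$ in orthogonal polynomials, using a recursion along electrical flows. Harchaoui et al. (2020) used orthogonal expansions for a related conditional expectation, the discrete Schrödinger bridge. Our elimination of a species by pairing its records is in the spirit of Mantel and Haenszel (1959). Below, $c$ and $C$ are universal constants whose values may change.

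### B.1 Properties of the network

We use the standard facts $0\le G(u,v)\le R_v$ and $g_u^2\le R_u\mathcal E(g)$ (Lyons and Peres, 2016, Chapter 2).

The first bound in (4) follows from $\mathcal E(g)\ge\sum_tw_{1t}g_t^2$. The second follows from $g_t^2\le R_t\mathcal E(g)$. For the third, the triangle inequality gives

$$\Big(\sum_t\omega_{lt}g_t^2\Big)^{1/2}\le|g_l|+\sqrt{s_l\mathcal E(g)},$$

and $s_l\le R_l$, as is seen by taking for $g$ the indicator of $l$.

A *flow* is a vector $\phi$ indexed by the edges, with Euclidean norm $|\phi|^2=\sum\phi_{lt}^2/w_{lt}$. For a function $f$ on the vertices, write $\langle\phi,\nabla f\rangle=\sum\phi_{lt}(f_t-f_l)$. The unit currents $\phi^u_{lt}=w_{lt}(G(t,u)-G(l,u))$ satisfy

$$\langle\phi^u,\nabla f\rangle=f_u-f_0,\qquad \phi^u\cdot\phi^v=G(u,v).$$

Let $l\in\mathcal U$, and let $\mu_t$ be reals indexed by the neighbours of $l$. The potential $g=\sum_t\mu_tG(\cdot,t)$ satisfies $\mathcal E(g)=\sum_t\mu_tg_t=|\sum_t\mu_t\phi^t|^2$. By Cauchy–Schwarz and the definition of $\gamma$,

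$$\Big|\sum_t\mu_t\phi^t\Big|^2\le\gamma\sum_t\frac{\mu_t^2}{\omega_{lt}}.\tag{7}$$

Kirchhoff's law reads $G(l,u)=s_l\mathbf 1_{u=l}+\sum_t\omega_{lt}G(t,u)$. Applying it twice and using (7), we get, for $l,l'\in\mathcal U$,

$$G(l,l')=s_l\mathbf 1_{l=l'}+\Big(\sum_t\omega_{lt}\phi^t\Big)\cdot\Big(\sum_t\omega_{l't}\phi^t\Big)\le s_l\mathbf 1_{l=l'}+\gamma.\tag{8}$$

In particular, $R_l\le s_l+\gamma$ for every species of the network.

Let $\chi=q\phi^j+p\phi^i$, so that $|\chi|^2=\rho$ and $\chi_{lt}=w_{lt}(h_t-h_l)$. When $p>0$, put $d=|\phi^j-\phi^i|^2$ and $\Delta=h_j-h_i=\chi\cdot(\phi^j-\phi^i)$. Since $d\le R_i+R_j$, we have

$$pd\le2\varepsilon,\qquad pq\Delta^2\le2\varepsilon\rho,\qquad qR_j+pR_i=\rho+pqd.\tag{9}$$

The resistance $d$ between the ends of the edge $(i,j)$ is at most $1/w$, so $pqd\le1/\nu$. It follows that $0\le h\le qR_j+pR_i\le1/\nu+\rho$.

*Proof of Proposition 2.* Put $\pi_l=w_{lj}/w_{+j}$. Kirchhoff's law at $j$, applied twice, gives

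$$R_j=\frac1{w_{+j}}+\sum_{l,l'\in\mathcal U}\pi_l\pi_{l'}G(l,l').$$

The sum is nonnegative, and by (8) it is at most $\gamma+\sum_l\pi_l^2s_l$. Now $\pi_ls_l=\omega_{lj}/w_{+j}\le\omega_{lj}R_j\le\gamma$ by (7). This proves the first claim. The second follows from

$$R_j-2\varepsilon\le q^2R_j\le\rho\le qR_j+pR_i\le R_j+2\varepsilon.\qquad\square$$

### B.2 Properties of the estimator and of its leading term

Write $W=\widehat N_{ij}/N_{ij}$. By (5), $W$ is the value at $\mathbf s=S$ of $\mathbb P(S+m=\mathbf s)/\mathbb P(S=\mathbf s)$. Hence, for bounded $F$ vanishing off the support of $S$,

$$\mathbb E[WF(S)]=\mathbb EF(S+m).\tag{10}$$

If $i\in\mathcal K$, a standardized record in the target cell adds $m$ to $S$. Thus $\mathbb E[X_{ij0}F(S)]=a\,\mathbb EF(S+m)$, and

$$\widehat N_{ij}=\mathbb E[\widehat N_{ij}^0\mid S].\tag{11}$$

The natural parameters in (5) vary freely, so $S$ is complete. The Lehmann–Scheffé theorem gives the first assertion of Theorem 1(b).

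Almost surely, the variable $L$ of (6) equals

$$\sum_th_tX_{+t0}-\sum_{l\in\mathcal U}h_lX_{l+0}-\sum_{\text{edges}}(h_t-h_l)p_{lt}n_{lt}.$$

We view it as this linear function of $S$. Its value at $m$ is $qh_j+ph_i=\rho$. Given all the $n_{lt}$, it has mean zero and variance $\sum n_{lt}p_{lt}q_{lt}(h_t-h_l)^2$. Consequently

$$\mathbb EW^*=1,\qquad \mathbb E\,W^*(S+m)=(1+1/\nu)(1+\rho)=1+V.\tag{12}$$

Using $\operatorname{cov}(n^2,n)=2\nu^2+\nu$ and (9), we also get

$$\operatorname{var}(W^*)=V+pq\Delta^2(2+1/\nu)\le(1+4\varepsilon)V.\tag{13}$$

The covariance of $n/\nu+L$ with $S$ is $m$, by Kirchhoff's law. Its variance $1/\nu+\rho$ is therefore the Cramér–Rao bound.

### B.3 Difference operators

Attach a variable $z_\alpha$ to each count $X_\alpha$, $\alpha=(l,t,k)$, of mean $\lambda_\alpha>0$. Polynomials in these variables act on functions of the count array through $z_\alpha f(x)=f(x+\mathbf 1_\alpha)-f(x)$. These operators commute. For a polynomial $Q=\sum_\kappa Q_\kappa z^\kappa$ with coefficients in a Euclidean space, set

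$$\|Q\|^2=\sum_\kappa\kappa!\,\lambda^{-\kappa}|Q_\kappa|^2.$$

Define the Charlier polynomials $\Gamma_\kappa$ by

$$\sum_\kappa\Gamma_\kappa(x)\frac{y^\kappa}{\kappa!}=\prod_\alpha\Big(1+\frac{y_\alpha}{\lambda_\alpha}\Big)^{x_\alpha}e^{-y_\alpha}.$$

The right side is the likelihood ratio of the means $\lambda+y$ against $\lambda$. Differentiating in $y$ shows that, for scalar $Q$, the variable $Q[X]=\sum Q_\kappa\Gamma_\kappa(X)$ satisfies

$$\mathbb E[(Qf)(X)]=\mathbb E\big[Q[X]f(X)\big],\qquad \mathbb E\,Q[X]^2=\|Q\|^2,\qquad \mathbb E\,Q[X]=Q_0,\tag{14}$$

for every $f$ of polynomial growth.

The next lemma is a vector version of a standard inequality for the Bombieri norm (Beauzamy et al., 1990).

**Lemma 4.** *Let $T$ be a linear map from a Euclidean space to homogeneous polynomials of degree $r$ with vector coefficients, such that $\|T\phi\|\le M|\phi|$. If $Q$ is homogeneous of degree $k$, then $TQ:=\sum_\kappa z^\kappa T(Q_\kappa)$ satisfies $\|TQ\|^2\le\binom{k+r}{r}M^2\|Q\|^2$.*

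*Proof.* Write $T\phi=\sum_{|\iota|=r}z^\iota T_\iota\phi$. The coefficient of $z^\tau$ in $TQ$ is $\sum_{\iota\le\tau}T_\iota Q_{\tau-\iota}$. We have $\sum_{|\iota|=r}\binom\tau\iota=\binom{k+r}r$. By Cauchy–Schwarz, the squared norm of this coefficient is at most

$$\binom{k+r}r\sum_{\iota\le\tau}\binom\tau\iota^{-1}|T_\iota Q_{\tau-\iota}|^2.$$

Multiplying by $\tau!\lambda^{-\tau}$ and summing over $\tau$ gives $\binom{k+r}r\sum_\kappa\kappa!\lambda^{-\kappa}\|TQ_\kappa\|^2$, and the claim follows. $\square$

In particular, multiplication by a linear form $v$ satisfies $\|vQ\|^2\le(k+1)\|v\|^2\|Q\|^2$.

### B.4 Expansion along flows

Let $F$ be any function on the integer lattice in which $S$ takes its values. For a site $t$, let $\mathbf e_t$ be the unit vector of the coordinate $X_{+t0}$. For $l\in\mathcal U$, let $\mathbf e_l$ be minus the unit vector of the coordinate $X_{l+0}$. Put $\mathbf e_0=0$ and $f_u(x)=F(S(x)+\mathbf e_u)$. On each edge,

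$$(1+z_{lt0})f_l=(1+z_{lt1})f_t.\tag{15}$$

Indeed, both sides equal $F$ evaluated at $S(x)$ with $n_{lt}$ and $X_{+t0}$ increased by one.

Call a species of the network *scarce* if $s_l>2\varepsilon$, and *common* otherwise. By (8), common species have $R_l\le3\varepsilon$. Let $\mathcal H$ be the space of flows with $\sum_t\phi_{lt}=0$ for every scarce $l$. It contains $\phi^u$ whenever $u$ is a site or a common species. For any flow, put

$$U_1\phi=\sum\phi_{lt}(z_{lt0}-z_{lt1}),\qquad\text{so that}\quad\|U_1\phi\|=|\phi|.$$

**Lemma 5.** *Assume $\varepsilon\le1/108$. Let $\phi\in\mathcal H$, and let $v$ be either $1$ or a linear form. There are a scalar polynomial $A$ without constant term and an $\mathcal H$-valued polynomial $B$ without terms of degree at most $2$, both independent of $F$, such that*

$$v\langle\phi,\nabla f\rangle=(v\,U_1\phi+A)f_0+\langle B,\nabla f\rangle,$$

$$\|A\|\le C\sqrt\varepsilon\,\|v\|\,|\phi|,\qquad\|B\|\le Ce^{-c/\varepsilon}\|v\|\,|\phi|.$$

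*Proof. Step 1: one identity.* Put $x_l=\sum_t\phi_{lt}z_{lt0}$. For a common species, (15) gives

$$\sum_t\phi_{lt}(f_t-f_l)=x_lf_l-\sum_t\phi_{lt}z_{lt1}f_t.$$

For a scarce species we eliminate $f_l$. Put $\bar x_l=\sum_t\omega_{lt}z_{lt0}$ and $\theta_{lt}=\omega_{lt}x_l-\phi_{lt}\bar x_l$. Summing (15) with weights $\omega_{lt}$, and then with weights $\phi_{lt}$, gives

$$(1+\bar x_l)f_l=\sum_t\omega_{lt}(1+z_{lt1})f_t,\qquad x_lf_l=\sum_t\phi_{lt}(1+z_{lt1})f_t.$$

Apply $x_l$ to the first equation and $1+\bar x_l$ to the second. The left sides coincide. Since $\sum_t\phi_{lt}=0$, we obtain

$$\sum_t\phi_{lt}(f_t-f_l)=\sum_t\theta_{lt}(1+z_{lt1})f_t-\sum_t\phi_{lt}z_{lt1}f_t.$$

Now sum over the species, and substitute $f_u=f_0+\langle\phi^u,\nabla f\rangle$ on the right. Since $\sum_t\theta_{lt}=x_l$, this gives

$$\langle\phi,\nabla f\rangle=(U_1\phi+U_2\phi)f_0+\langle T_1\phi+T_2\phi,\nabla f\rangle,\tag{16}$$

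where

$$U_2\phi=\sum_{l\text{ scarce}}\sum_t\theta_{lt}z_{lt1},\qquad T_2\phi=\sum_{l\text{ scarce}}\sum_t\theta_{lt}z_{lt1}\,\phi^t,$$

$$T_1\phi=\sum_{l\text{ common}}x_l\,\phi^l+\sum_{l\text{ scarce}}\sum_t\theta_{lt}\,\phi^t-\sum_{\text{edges}}\phi_{lt}z_{lt1}\,\phi^t.$$

These maps are linear in $\phi$, and their subscripts are their degrees. The polynomials $T_1\phi$ and $T_2\phi$ have coefficients in $\mathcal H$.

*Step 2: norms.* Let $\mathcal E_l=\sum_t\phi_{lt}^2/w_{lt}$. Since $w_{lt}\le a_{lt}$, we have $\|x_l\|^2\le\mathcal E_l$ and $\|\bar x_l\|^2\le s_l$. Therefore

$$\sum_t\frac{\|\theta_{lt}\|^2}{w_{lt}}\le2\mathcal E_l\sum_t\frac{\omega_{lt}^2}{w_{lt}}+2s_l\mathcal E_l=4s_l\mathcal E_l.\tag{17}$$

The terms $\theta_{lt}z_{lt1}$ have no monomial in common, and $1/b_{lt}=p_{lt}/w_{lt}$. By (3) and (17),

$$\|U_2\phi\|^2\le4\varepsilon|\phi|^2,\qquad\|T_2\phi\|^2\le4\varepsilon^2|\phi|^2.$$

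In $T_1\phi$, the contributions of the different species to the first two sums, and the last sum, involve disjoint variables. Their squared norms therefore add.

- A common species contributes at most $R_l\mathcal E_l\le3\varepsilon\mathcal E_l$.
- By (7), applied to each coefficient, a scarce species contributes at most $\gamma\sum_t\|\theta_{lt}\|^2/\omega_{lt}\le4\gamma\mathcal E_l$.
- The last sum contributes $\sum\phi_{lt}^2p_{lt}R_t/w_{lt}\le\varepsilon|\phi|^2$.

Hence $\|T_1\phi\|^2\le5\varepsilon|\phi|^2$.

*Step 3: iteration.* Define $Q^{(-1)}=0$, $Q^{(0)}=\phi$ and $Q^{(k)}=T_1Q^{(k-1)}+T_2Q^{(k-2)}$. Then $Q^{(k)}$ is homogeneous of degree $k$, and Lemma 4 gives

$$\|Q^{(k)}\|\le\sqrt{5k\varepsilon}\,\|Q^{(k-1)}\|+\varepsilon\sqrt{2k(k-1)}\,\|Q^{(k-2)}\|.$$

Since $\sqrt5/3+\sqrt2/9<1$, induction yields $\|Q^{(k)}\|^2\le k!\,(9\varepsilon)^k|\phi|^2$. Let $k_*=\lfloor1/(36\varepsilon)\rfloor\ge3$. For $1\le k\le k_*$,

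$$\|Q^{(k)}\|^2\le36\,\varepsilon\,4^{-k}|\phi|^2.\tag{18}$$

As the operators commute, (16) extends to polynomials with coefficients in $\mathcal H$. Apply it to $Q^{(0)},\dots,Q^{(k_*-1)}$ and add the results. The sum telescopes, and the identity of the lemma holds with

$$A=v\sum_{k=1}^{k_*-1}U_1Q^{(k)}+v\sum_{k=0}^{k_*-1}U_2Q^{(k)},\qquad B=v\big(Q^{(k_*)}+T_2Q^{(k_*-1)}\big).$$

By Lemma 4, Step 2 and (18), the terms of index $k$ in $A$ have norm at most $C\sqrt\varepsilon\,(k+3)^{3/2}2^{-k}\|v\||\phi|$. These bounds are summable. Likewise, $\|B\|\le C(k_*+2)^{3/2}2^{-k_*}\|v\||\phi|$. $\square$

### B.5 Proof of Theorem 1

**Expansion at the target cell.** Write $z_0=z_{ij0}$ and $z_1=z_{ij1}$, and put

$$\zeta=pz_0+qz_1,\qquad y=z_0-z_1,\qquad Y_u=U_1\phi^u,\qquad Y=U_1\chi=qY_j+pY_i.$$

Then $z_1=\zeta-py$, $z_0=\zeta+qy$, $\|\zeta\|^2=1/\nu$ and $\|y\|^2=1/w$. When $p=0$, terms involving $y$ are absent. Let

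$$\Pi=1+\zeta+Y+\zeta Y+\chi_{ij}\,y/\nu.$$

The first Charlier polynomials are

$$z_\alpha[X]=X_\alpha/\lambda_\alpha-1,\qquad (z_\alpha z_{\alpha'})[X]=z_\alpha[X]\,z_{\alpha'}[X]-\mathbf 1_{\alpha=\alpha'}X_\alpha/\lambda_\alpha^2.$$

Thus $\zeta[X]=n/\nu-1$, $Y[X]=L$ and $(\zeta Y)[X]=\zeta[X]L-\chi_{ij}\,y[X]/\nu$. It follows that $\Pi[X]=W^*$.

We claim that

$$F(S(\cdot)+m)=(\Pi+A)f_0+\langle B,\nabla f\rangle,\qquad\|A\|^2\le C\varepsilon V,\qquad\|B\|\le Ce^{-c/\varepsilon}\sqrt V,\tag{19}$$

where $A$ and $B$ do not depend on $F$, $A$ has no constant term, and $B$ has no term of degree at most $2$. By (9), the last term of $\Pi$ has squared norm $pq\Delta^2/\nu\le2\varepsilon V$. It suffices therefore to prove (19) with $1+\zeta+Y+\zeta Y$ in place of $\Pi$.

*Case 1: $p=0$, or $i$ is common.* We have $F(S(\cdot)+m)=q(1+z_1)f_j+p(1+z_0)f_i$, which equals

$$(1+\zeta)f_0+\langle\chi,\nabla f\rangle+qz_1\langle\phi^j,\nabla f\rangle+pz_0\langle\phi^i,\nabla f\rangle.$$

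Apply Lemma 5 to the last three terms. By (9), their quantities $\|v\|^2|\phi|^2$ add up to $\rho+(qR_j+pR_i)/\nu\le V$. The leading polynomial is

$$1+\zeta+Y+qz_1Y_j+pz_0Y_i=1+\zeta+Y+\zeta Y-pq\,y(Y_j-Y_i).$$

The last term has squared norm at most $2p^2q^2d/w=2pqd/\nu\le4\varepsilon V$, and it is absorbed in $A$.

*Case 2: $p>0$ and $i$ is scarce.* Then $p\le\varepsilon/s_i<1/2$. Let $\psi$ be the flow obtained from $\chi$ by adding $p$ on the edge $(i,j)$. For every $f$ we have $\langle\psi,\nabla f\rangle=f_j-f_0$, so $\psi\in\mathcal H$. Moreover,

$$F(S(\cdot)+m)=(1+z_1)f_j=(1+z_1)f_0+\langle\psi,\nabla f\rangle+z_1\langle\phi^j,\nabla f\rangle.$$

Apply Lemma 5 to the last two terms. Since $q>1/2$, (9) gives

$$|\psi|^2\le2\rho+\frac{2p^2}w\le2V,\qquad\|z_1\|^2R_j=\frac{qR_j}{q^2\nu}\le\frac{4(\rho+1)}\nu\le4V.$$

As $U_1\psi=Y+py$, the leading polynomial is

$$1+\zeta+Y+z_1Y_j=1+\zeta+Y+\zeta Y+p\zeta(Y_j-Y_i)-p\,yY_j.$$

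The last two terms have squared norms at most $2p^2d/\nu$ and $2pR_j/(q\nu)$. Each is at most $4\varepsilon V$. This proves (19).

**Part (a).** Define $\overline W=W^*+\mathbb E[A[X]\mid S]$. By (14), $\mathbb E\overline W=1$ and $\mathbb E(\overline W-W^*)^2\le C\varepsilon V$. Taking expectations in (19) gives

$$\mathbb EF(S+m)=\mathbb E[\overline WF(S)]+\mathbb E\langle B,\nabla f\rangle(X).\tag{20}$$

For bounded $F$, (14) and Cauchy–Schwarz bound the absolute value of the last term by

$$2\|F\|_\infty\sum_{\text{edges}}\|B_{lt}\|\le2\|F\|_\infty\sqrt{w_{++}}\,\|B\|\le C\eta\sqrt V\,\|F\|_\infty.$$

Take $F=\operatorname{sign}(W-\overline W)$ on the support of $S$, and $F=0$ elsewhere. With (10), we obtain $\mathbb E|W'|\le C\eta\sqrt V$ for $W'=W-\overline W$.

Next take $F=W^*$, a quadratic polynomial in $S$. The last term of (20) vanishes, because $B$ only contains differences of order at least three. By (12), $\operatorname{cov}(\overline W,W^*)=V$. Hence

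$$\operatorname{var}(\overline W)=2V-\operatorname{var}(W^*)+\mathbb E(\overline W-W^*)^2,$$

and (13) gives both variance bounds.

**Part (c).** Let $Z=W-1$, and let $Z_M$ be $Z$ truncated to $[-M,M]$. Since $Z_M^2\le ZZ_M$,

$$\mathbb E[ZZ_M]\le\sqrt{\operatorname{var}(\overline W)\,\mathbb E[ZZ_M]}+M\,\mathbb E|W'|.$$

By the arithmetic–geometric mean inequality,

$$\mathbb E[ZZ_M]\le\operatorname{var}(\overline W)+2M\,\mathbb E|W'|.\tag{21}$$

For $M=\bar N/N_{ij}\ge1$, we have $(\min(W,M)-1)^2\le ZZ_M$, because $W\ge0$. This proves (c).

**Part (b).** The variance ratio equals $a\,\mathbb EZ^2$. The lower bound is Theorem 3(a) with $\delta=0$, proved below. By (11) the ratio is at most one, so for the upper bound we may assume $aV\le1$.

We have $Z^2\le ZZ_M+|Z|^3/(4M)$. By (11), Jensen's inequality and the Poisson moments of orders two and four,

$$\mathbb E|Z|^3\le\mathbb E|X_{ij0}/a-1|^3\le a^{-2}\sqrt{1+3a}.$$

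Combining this with (21) and optimizing over $M>0$ gives

$$a\,\mathbb EZ^2\le a\operatorname{var}(\overline W)+\sqrt{2\,\mathbb E|W'|}\,(1+3a)^{1/4}.$$

Since $\mathbb E|W'|\le C\eta/\sqrt a$, the upper bound follows.

**Subnetworks.** Write $S=S'+S''$, where $S''$ is the independent contribution of the standardized counts that are set aside. The derivation of (20), and of the variance of $\overline W$, did not use the product form of the means. It therefore applies to $S'$ and yields a variable $\overline W_1$.

Apply (20) to $F(\cdot+\mathbf s'')$ and integrate over the law of $S''$. The same bound on the remainder then holds for $S$, with $\overline W=\mathbb E[\overline W_1\mid S]$. Conditioning does not increase the variance, and the proofs of the upper bounds are otherwise unchanged. $\square$

### B.6 Proof of Theorem 3

Write $\check W=\check N/N_{ij}$, with $N_{ij}$ at its fixed value. By (5), tilting the law of the data by $\exp(u\cdot S)$ gives another law of the model, in which $N_{ij}$ is multiplied by $\exp(u\cdot m)$. By Section B.1, the coefficient of each count in $L$ is at most $1/\nu+\rho$ in absolute value.

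**Part (a).** We may assume $\delta\le1$ and $\mathbb E(\check W-1)^2\le V$. Put

$$\sigma=\max(V,\sqrt V),\qquad\xi=\frac1\sigma\Big(\frac n\nu-1,\ L\Big),\qquad\mu=\frac1\sigma\Big(\frac1\nu,\ \rho\Big).$$

The two coordinates of $\xi$ are centered and uncorrelated. Their variances and their coefficients in the counts are at most one in absolute value. The Poisson Laplace transform then gives $\mathbb Ee^{\tau\cdot\xi}\le C$ for $\tau\in[-2,2]^2$. Also, $|\mu|\le\min(1,\sqrt V)$.

For $\tau\in[-1/3,1/3]^2$, tilting by $e^{\tau\cdot\xi}$ changes the means by a factor at most $e^{2/3}<2$. The bias condition shows that, on this square,

$$\Phi(\tau)=\mathbb E[(\check W-1)e^{\tau\cdot\xi}]-(e^{\tau\cdot\mu}-1)\,\mathbb Ee^{\tau\cdot\xi}$$

satisfies $|\Phi|\le C\delta\sqrt V$. By Cauchy–Schwarz, its derivatives of order at most three are bounded there by $C\sqrt V$. Finite differences with step $\delta^{1/3}/3$ show that $\partial_1\Phi$, $\partial_2\Phi$ and $\partial_1\partial_2\Phi$ are at most $C\delta^{1/3}\sqrt V$ in absolute value at the origin. For $\delta=0$ they vanish.

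Since $W^*-1=\sigma\xi_1+\sigma\xi_2+\sigma^2\xi_1\xi_2$, we have

$$\mathbb E[(\check W-1)(W^*-1)]-V=(\sigma\partial_1+\sigma\partial_2+\sigma^2\partial_1\partial_2)\Phi(0).$$

The right side is at most $C\delta^{1/3}V(1+V)^{3/2}$ in absolute value. We conclude with (13) and the inequality

$$\mathbb E(\check W-1)^2\ge2\,\mathbb E[(\check W-1)(W^*-1)]-\operatorname{var}(W^*).$$

**Part (b).** We may assume $V\le1$. Put $V_0=1/\nu+\rho$, so that $V/(1+V)\le V_0\le V$, and let $r=V^{1/3}$. For $|\tau|\le r$, tilt by $\exp(\tau(n/\nu+L)/V_0)$. This multiplies $N_{ij}$ by $e^\tau$ and changes the means by a factor at most $e^{2r}$. The Fisher information $\mathcal I(\tau)$ is thus at most $e^{2r}/V_0$.

Take the prior density $\varpi(\tau)=r^{-1}\cos^2(\pi\tau/(2r))$ on $[-r,r]$. The van Trees inequality (Gill and Levit, 1995) states that

$$\int\mathbb E_\tau(\check W-e^\tau)^2\,\varpi(\tau)\,d\tau\ge\frac{\big(\int e^\tau\varpi\big)^2}{\int\mathcal I\varpi+\pi^2/r^2}.$$

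For some $\tau$, the relative mean squared error is therefore at least

$$\frac{e^{-4r}}{e^{2r}/V_0+\pi^2/r^2}\ge(1-CV^{1/3})V.\qquad\square$$
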